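# Limits on Cramér type moderate deviations for trimmed means and other estimators of the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M_n$ be an arbitrary estimator of the mean $\mu$ of an i.i.d. sample with variance $\sigma^2$. We ask how wide a zone $0\le x\le x_n$ can be if both tails of $\sqrt n(M_n-\mu)/\sigma$ must be equivalent there to the normal tail, for every fixed distribution in a moment class. If $M_n$ is $\sqrt n$-consistent whenever the variance is finite, then $x_n=O(\log n)$, even on the class of distributions with all moments finite. If $M_n$ is also an $L$-statistic, then $x_n=O(\sqrt{\log n})$. Both orders are attained. More generally, we characterize the pairs of zones that one estimator, or one $L$-statistic, can have under moment assumptions of two orders $2\le q<p$. Trimmed means attain every pair that is possible for $L$-statistics. Under a single moment assumption of order $p>2$, the widest zone for $L$-statistics is narrower by a power of $n$ than for general estimators.

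**Mathematics Subject Classification (2020):** 60F10, 62G30, 62G20, 62G35.

## 1. Introduction and main results

Throughout, $X_1,X_2,\dots$ are independent observations from a nondegenerate distribution $F$ with mean $\mu=\mu(F)$ and variance $\sigma^2=\sigma^2(F)$. The first $n$ of them, in increasing order, are $X_{1:n}\le\dots\le X_{n:n}$. For $2\le p<\infty$ let $\mathcal F_p$ be the class of all such $F$ with $\mathbf E|X_1|^p<\infty$, and let $\mathcal F_\infty=\bigcap_p\mathcal F_p$. We write $\bar\Phi$ for the standard normal tail, and $\wedge$, $\vee$ for minimum and maximum.

An *estimator* is any sequence of Borel functions $M_n=M_n(X_1,\dots,X_n)$. It is an *$L$-statistic* if $M_n=\sum_i c_{i,n}X_{i:n}$ with nonrandom real weights, which may have any sign. The main example is the trimmed mean
$$
T_n=\frac1n\sum_{i=k_n+1}^{n-m_n}X_{i:n}. \tag{1.1}
$$

Put $Z_n=\sqrt n(M_n-\mu)/\sigma$. We say that $M_n$ *has zone $x_n$* on a class of distributions if, for every fixed $F$ in the class, every $A>0$ and both signs,
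$$
\mathbf P(\pm Z_n>x)=\bar\Phi(x)(1+o(1))\quad\text{uniformly in } -A\le x\le x_n. \tag{1.2}
$$
The sequence $x_n$ does not depend on $F$, but the convergence need not be uniform in $F$. Having a bounded zone is the same as $Z_n$ being asymptotically standard normal. We therefore always assume that $x_n\ge3$.

The limit laws of trimmed means were found by Stigler (1973) and Csörgő et al. (1988). For the sample mean, Rubin and Sethuraman (1965) obtained the zone $c\sqrt{\log n}$ on $\mathcal F_p$ when $c^2<p-2$. Gribkova (2016) proved that intermediate trimmed means have the same zone under several normalizations. Her Theorem 1.2 allows the normalization by $\mu$ and $\sigma$, provided that
$$
\log n=o(k_n\wedge m_n),\qquad (k_n\vee m_n)/n=o\bigl((n\log n)^{-p/(2p-2)}\bigr). \tag{1.3}
$$
The choice $k_n=m_n=\lceil\log^2n\rceil$ satisfies (1.3) for all $p>2$. Thus one estimator serves all these classes at once.

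Zones of power order are known for suitably tuned estimators. For the two-sided tail, Oliveira et al. (2025) reached $o(n^{(p-2)/(14p-16)})$ with a trimmed mean on $\mathcal F_p$, and Zhou et al. (2018) reached $o(n^{1/6})$ with Huber's estimator on $\mathcal F_3$. Cai et al. (2026) study moderate deviations of Catoni type estimators.

Lower bounds for arbitrary estimators were given by Catoni (2012), Devroye et al. (2016) and Dang et al. (2023). They concern the size of sub-Gaussian deviation bounds rather than the ratio in (1.2). The closest is the theorem of Devroye et al. that no estimator is sub-Gaussian at a growing range of confidence levels uniformly over $\mathcal F_2$. They also show that this obstruction disappears once a standardized moment of order $p>2$ is bounded.

Our purpose is to find how far Gribkova's zone can be widened when any estimator may replace $T_n$, and what the widening costs under weaker moment assumptions. We know of no earlier limit on the zone on $\mathcal F_p$, $p>2$, that applies to all estimators or to all $L$-statistics. The first result shows that $\sqrt n$-consistency under finite variance forces the zone to be logarithmic.

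**Theorem 1.1.** *Let $\sqrt n(M_n-\mu)$ be bounded in probability for every $F\in\mathcal F_2$. Suppose that for every $F\in\mathcal F_\infty$ there are numbers $\mu_n(F)$ and $0<\sigma_n(F)\le\sigma(F)$ such that (1.2) holds with $\sqrt n(M_n-\mu_n)/\sigma_n$ in place of $Z_n$. Then*
$$
x_n=O(\log n).
$$
*If $M_n$ is also an $L$-statistic, then $x_n=O(\sqrt{\log n})$.*

*Conversely, for any $c>0$ and $p>2$ there are an estimator with zone $c\log n$ on $\mathcal F_p$ and a trimmed mean with zone $c\sqrt{\log n}$ on $\mathcal F_p$. For both, $Z_n$ is asymptotically standard normal under every $F\in\mathcal F_2$.*

All theorems are proved in Section 3. We next drop the requirement on $\mathcal F_2$ and consider a single class.

**Theorem 1.2.** *Let $2\le p<\infty$. Some estimator has zone $x_n$ on $\mathcal F_p$ if and only if*
$$
x_n=o(n^{1/6})\quad\text{and}\quad x_n=O(n^{1/2-1/p}). \tag{1.4}
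$$

Sufficiency is a routine truncation argument, and the point of the theorem is necessity. In particular, no correction for skewness, however constructed, reaches the zone $cn^{1/6}$.

The main theorem gives the exact trade-off between two classes. Since $\mathcal F_p\subset\mathcal F_q$ for $q<p$, the assumption $u_n\le x_n$ loses nothing.

**Theorem 1.3.** *Let $2\le q<p<\infty$ and $3\le u_n\le x_n$. There is an estimator with zone $u_n$ on $\mathcal F_q$ and zone $x_n$ on $\mathcal F_p$ if and only if (1.4) holds, $u_n=O(n^{1/2-1/q})$, and*
$$
u_n\Bigl(\frac{x_n}{\log n}\Bigr)^{q-1}=O(n^{q/2-1}). \tag{1.5}
$$
*Condition (1.5) remains necessary if the zone $x_n$ is required only on $\mathcal F_\infty$.*

For example, an estimator that has all zones $n^\gamma$, $\gamma<1/6$, on $\mathcal F_3$ cannot have $Z_n$ asymptotically standard normal throughout $\mathcal F_q$ for any $q<5/2$.

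For $L$-statistics the trade-off is less favourable, and no choice of weights improves on plain trimming.

**Theorem 1.4.** *Let $2\le q\le p<\infty$, $p>2$, $3\le u_n\le x_n$, and put $k_n^*=1\vee(x_n^2/\log n)$. There is an $L$-statistic with zone $u_n$ on $\mathcal F_q$ and zone $x_n$ on $\mathcal F_p$ if and only if*
$$
u_n^q\,(k_n^*)^{q-1}=O(n^{q/2-1})\quad\text{and}\quad x_n^p\,(k_n^*)^{p-1}=O(n^{p/2-1}). \tag{1.6}
$$
*In that case a trimmed mean with $k_n=m_n$ of order $k_n^*$ has both zones. In particular, some $L$-statistic has zone $x_n$ on $\mathcal F_p$ if and only if*
$$
x_n=O\Bigl(n^{\frac{p-2}{6p-4}}(\log n)^{\frac{p-1}{3p-2}}\Bigr).
$$

For $p=3$, the exponent obtained by Oliveira et al. is $1/26$. The exact exponent is $1/14$ for $L$-statistics and $1/6$ for general estimators. When $u_n=\sqrt{\log n}$, the first condition in (1.6) reads $k_n^*/n=O((n\log n)^{-q/(2q-2)})$. So the rate in Gribkova's condition (1.3) reappears as a constraint on every $L$-statistic.

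Finally, we determine how far her zone can be widened by an estimator that still serves all $p>2$.

**Corollary 1.1.** *There is a single estimator with zone $x_n$ on $\mathcal F_\infty$ and with $Z_n$ asymptotically standard normal on every $\mathcal F_q$, $q>2$, if and only if $x_n=n^{o(1)}$. In that case $T_n$ with $k_n=m_n=\lceil x_n^2\rceil$ has zone $x_n$ on every $\mathcal F_p$, $p>2$.*

**Remark 1.1.** These limits concern nonrandom scales not exceeding $\sigma$, such as the Winsorized standard deviation used by Gribkova. They do not extend to random scales. The self-normalized sum is asymptotically normal on $\mathcal F_2$ and has the zones $o(n^{1/2-1/p})$ on all $\mathcal F_p$, $2<p\le3$, simultaneously (Jing et al., 2003).

## 2. On the approach

The idea behind the lower bounds is as follows. An estimator must react, by some standardized amount $\rho$, to a cluster of outliers that is typical for a distribution in $\mathcal F_q$. Under a distribution in $\mathcal F_p$ the same cluster is rare, but it costs only a factor $n^{-O(1)}$ per point. The reaction multiplies the normal tail at $x$ by about $e^{x\rho}$, and for large $x$ this outweighs the cost.

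Testing with very unequal error probabilities is the classical route to the cost of adaptation (Lepski, 1990; Brown and Low, 1996). Devroye et al. (2016) compare Poisson laws with different intensities, as we compare outlier rates. Here the outliers must also be combined with an exponential tilt of the remaining observations, because the normal tail has to be followed to within a constant factor.

Below, $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. The normal hazard rate $-(\log\bar\Phi)'(t)$ lies between $t$ and $1+(t\vee0)$. In particular,
$$
\bar\Phi(z-\Delta)\ge e^{z\Delta/2}\,\bar\Phi(z),\qquad 0\le\Delta\le z. \tag{2.1}
$$

Let $W=\sum\xi_i$ be a sum of independent, bounded, centred variables with $\operatorname{Var}W=1$. Proposition 4.5 of Chen et al. (2013) states that, for $x\ge0$,
$$
\Bigl|\frac{\mathbf P(W\ge x)}{\bar\Phi(x)}-1\Bigr|\le C(1+x^3)\gamma e^{4x^3\gamma},\qquad \gamma=\sum\mathbf E|\xi_i|^3e^{x|\xi_i|},
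$$
with an absolute constant $C$. Together with the Berry–Esseen bound for negative $x$, this gives the following fact for triangular arrays.

**(C)** If $z_n\ge1$, $z_n|\xi_i|\le C$ and $z_n^3\sum\mathbf E|\xi_i|^3\to0$, then $\mathbf P(W>x)$ and $\mathbf P(W\ge x)$ equal $\bar\Phi(x)(1+o(1))$ uniformly in $x\le z_n$.

Most of our lower bounds need much less than (1.2). Fix $2\le q\le p\le\infty$ with $q<\infty$, and sequences $3\le u_n\le x_n=o(n^{1/6})$. For $K\in\mathbb N$ let $\mathcal A_K(z_n)$ be the set of $F\in\mathcal F_2$ such that, for both signs,
$$
\mathbf P_F\Bigl(\pm Z_n>z+\frac K{z\wedge u_n}\Bigr)\le2\bar\Phi(z)\quad\text{for all } n\ge K,\ \ 3\le z\le z_n. \tag{2.2}
$$
These sets increase with $K$. Our working hypothesis is

**(H)** $\quad\mathcal F_q\subset\bigcup_K\mathcal A_K(u_n)\quad$ and $\quad\mathcal F_p\subset\bigcup_K\mathcal A_K(x_n)$.

It holds if $M_n$ has zone $u_n$ on $\mathcal F_q$ and zone $x_n$ on $\mathcal F_p$. If (H) holds, it also holds with $(p,x_n)$ replaced by $(q,u_n)$. We call this the *one-class form* of (H).

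A standard category argument makes (H) locally uniform. Put $d_r(F,G)=\int(1+|t|)^r\,|F-G|(dt)$.

**Lemma 2.1.** *Under (H) there are a nondegenerate $G$ with bounded support, $K\in\mathbb N$, $\varepsilon>0$ and a finite $r\ge q$, equal to $p$ if $p<\infty$, such that for all $F$ with bounded support*
$$
d_q(F,G)<\varepsilon\ \Rightarrow\ F\in\mathcal A_K(u_n),\qquad d_r(F,G)<\varepsilon\ \Rightarrow\ F\in\mathcal A_K(x_n).
$$

**Proof.** The distributions with finite $p$th moment form a complete metric space under $d_p$. For $p=\infty$ we use the metric $\sum_{r\ge2}2^{-r}(1\wedge d_r)$. The class $\mathcal F_p$ is open in this space, and the distributions with bounded support are dense.

If $d_2(F_j,F)\to0$, then the means and variances converge, and the laws of the samples of size $n$ converge in total variation. Hence $F\mapsto\mathbf P_F(\pm Z_n>t)$ is lower semicontinuous, and each $\mathcal A_K(z_n)$ is closed in $\mathcal F_2$.

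By Baire's theorem, some $\mathcal A_K(u_n)$ contains a nonempty open set $\mathcal U\subset\mathcal F_q$. The set $\mathcal U\cap\mathcal F_p$ is nonempty and open in $\mathcal F_p$. By Baire's theorem again, it has a nonempty open subset contained in some $\mathcal A_{K'}(x_n)$. Choose $G$ with bounded support in this subset, and replace $K$ by $K\vee K'$. ∎

The next lemma is the key step. For $Y\in\mathbb R^n$ and $I\subset\{1,\dots,n\}$, let $M_n(Y;I,y)$ be the value of $M_n$ at $Y$ after the coordinates in $I$ have been replaced by $y$.

**Lemma 2.2.** *Assume (H), and take $G$ and $r$ from Lemma 2.1. There is no infinite set of $n$ along which one can choose numbers*
$$
3\le u\le x\le x_n,\quad u\le u_n,\quad 0<\lambda\le\lambda',\quad y'\ge y\to\infty,\quad 2\lambda y\le\lambda'y'
$$
*so that, with $\rho=\lambda'y'/\sqrt n$, the following four relations all hold:*
$$
\lambda y^r+\lambda'y'^{\,q}=o(n), \tag{2.3}
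$$
$$
\frac1u+\frac{x\lambda y^2+u\lambda'y'^{\,2}}n=o(\rho), \tag{2.4}
$$
$$
\lambda'\log(\lambda'/\lambda)=o\bigl((x\rho)\wedge x^2\bigr), \tag{2.5}
$$
$$
\sup_{Y\in(\operatorname{supp}G)^n,\ |I|\le2\lambda'}\sqrt n\,\bigl|M_n(Y;I,y')-M_n(Y;I,y)\bigr|=o(\rho). \tag{2.6}
$$

**Proof.** Suppose that such numbers exist. We construct a test that beats the Neyman–Pearson test. Put
$$
\Lambda=2\lambda'\log(\lambda'/\lambda),\qquad \Delta=(6+2\Lambda)/x,\qquad a=x-\Delta,\qquad a'=u-6/u.
$$
By (2.4) and (2.5), $\Delta=o(\rho)$, and $\Delta\le x$ for large $n$. Also $a'\ge1$. So (2.1) gives
$$
\bar\Phi(a)\ge e^{3+\Lambda}\bar\Phi(x),\qquad \bar\Phi(a')\ge e^3\bar\Phi(u). \tag{2.7}
$$

Let $G_\theta(dt)\propto e^{\theta t}G(dt)$, and choose the smallest $\theta>0$ such that
$$
\mu(G_\theta)-a'\sigma(G_\theta)/\sqrt n=\mu(G)+a\,\sigma(G)/\sqrt n. \tag{2.8}
$$
Since $\mu(G_\theta)$ is strictly increasing and $a+a'=o(\sqrt n)$, this $\theta$ exists for large $n$ and tends to zero.

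Consider testing $G$ against $G_\theta$ from a sample $Y$ of size $n$. The test that rejects when the sample mean exceeds the number (2.8) is a likelihood ratio test. By (C), its error probabilities are
$$
\bar\Phi(a)(1+o(1))\quad\text{and}\quad\bar\Phi(a')(1+o(1)). \tag{2.9}
$$

Now let $\delta_y$ denote the unit mass at $y$, and define
$$
P=\Bigl(1-\frac\lambda n\Bigr)G+\frac\lambda n\delta_y,\qquad Q=\Bigl(1-\frac{\lambda'}n\Bigr)G_\theta+\frac{\lambda'}n\delta_{y'},
$$
$$
t=\mu(P)+\frac{\sigma(P)}{\sqrt n}\Bigl(x+\frac Ku\Bigr),\qquad t'=\mu(Q)-\frac{\sigma(Q)}{\sqrt n}\Bigl(u+\frac Ku\Bigr).
$$
By (2.3), $d_r(P,G)\to0$ and $d_q(Q,G)\to0$. Lemma 2.1 therefore gives, for large $n$,
$$
\mathbf P_P(M_n>t)\le2\bar\Phi(x),\qquad \mathbf P_Q(M_n<t')\le2\bar\Phi(u). \tag{2.10}
$$

The means and standard deviations satisfy
$$
\sqrt n\,(\mu(Q)-\mu(G_\theta))=\rho(1+o(1)),\qquad \sqrt n\,(\mu(P)-\mu(G))\le\rho\,(\tfrac12+o(1)),
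$$
$$
\sigma(P)\le\sigma(G)+C\lambda y^2/n,\qquad \sigma(Q)\le\sigma(G_\theta)+C\lambda'y'^{\,2}/n.
$$
Using (2.8) and then (2.4), we obtain, for large $n$,
$$
\sqrt n\,(t'-t)\ge\frac\rho3-C\Bigl(\Delta+\frac1u+\frac{x\lambda y^2+u\lambda'y'^{\,2}}n\Bigr)\ge\frac\rho4. \tag{2.11}
$$

Draw a random set $I$, independently of $Y$, by including each index independently with probability $\lambda'/n$ and conditioning on $|I|\le2\lambda'$. By Markov's inequality, the conditioning event has probability at least $1/2$. Hence, for each set $J$ of size $j\le2\lambda'$,
$$
\mathbf P(I=J)\le2\Bigl(\frac{\lambda'}n\Bigr)^j\Bigl(1-\frac{\lambda'}n\Bigr)^{n-j}\le2e^\Lambda\Bigl(\frac\lambda n\Bigr)^j\Bigl(1-\frac\lambda n\Bigr)^{n-j}. \tag{2.12}
$$

Our test rejects $G$ when $M_n(Y;I,y)>t$. By (2.12), (2.10) and (2.7), its error probability under $G$ is at most
$$
2e^\Lambda\,\mathbf P_P(M_n>t)\le4e^{-3}\bar\Phi(a).
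$$
If it accepts, then $M_n(Y;I,y')<t'$, by (2.6) and (2.11). So its error probability under $G_\theta$ is at most
$$
2\,\mathbf P_Q(M_n<t')\le4e^{-3}\bar\Phi(a').
$$
Both are smaller than the errors in (2.9). This contradicts the Neyman–Pearson lemma. ∎

Three choices of the parameters give three bounds.

**Lemma 2.3.** *Under (H):*

*(i) $u_n=O(n^{1/2-1/q})$;*

*(ii) $u_n(x_n/\log n)^{q-1}=O(n^{q/2-1})$;*

*(iii) if $M_n$ is an $L$-statistic, then $u_n^q(x_n^2/\log n)^{q-1}=O(n^{q/2-1})$.*

**Proof.** Each claim says that a certain quantity $R=R_n$ is bounded. We suppose that $R\to\infty$ along a subsequence, put $\omega=\log R$, and contradict Lemma 2.2. In (i) and (ii) we take $y'=y$, so that (2.6) is trivial.

(i) Let $R=u_nn^{1/q-1/2}$, so that $R\le u_n$. Use the one-class form of (H), in which $r=q$, and take
$$
x=u_n,\qquad u=x/\omega^2,\qquad y=\omega\sqrt n/x,\qquad \lambda=1,\qquad \lambda'=\omega^2.
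$$
Then $u\to\infty$, $y\to\infty$ and $\rho=\omega^3/x$. Relation (2.3) holds because $\lambda'y^q/n=\omega^{q+2}R^{-q}$. The left side of (2.4) equals $3\rho/\omega$. The left side of (2.5) is $2\omega^2\log\omega=o(\omega^3\wedge x^2)$.

(ii) Put $w=(u_n\sqrt n)^{1/(q-1)}$. The bound in (i) implies
$$
w=O(n^{1/q}),\qquad u_nw=O(\sqrt n). \tag{2.13}
$$
The claim is equivalent to the boundedness of $R=x_nw/(\sqrt n\log n)$. Note that $R=O(x_n)$. Take
$$
x=x_n,\qquad u=u_n,\qquad y=w/\omega^2,\qquad \lambda'=\frac{\omega\sqrt n}{uy},\qquad \lambda=\lambda'n^{-r}.
$$
Since $\omega=O(\log n)$, we have $y\to\infty$. Also $\rho=\omega/u$, which is at most $x$ for large $n$.

Relation (2.3) holds because $\lambda'y^q/n=\omega^{3-2q}\to0$ and $\lambda y^r\le\lambda'=o(n)$. For (2.4), we have $1/u=\rho/\omega$ and $x\lambda\le u\lambda'$, while by (2.13)
$$
u\lambda'y^2/n=\rho\,uy/\sqrt n=O(\rho/\omega^2).
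$$
Finally, $\lambda'\log(\lambda'/\lambda)=r\lambda'\log n=r\,x\rho\,\omega^2/R$, which gives (2.5).

(iii) Put $k=x_n^2/\log n$ and $R=u_n^qk^{q-1}n^{1-q/2}$. By (i), $R=O(k^{q-1})$, so $k\to\infty$ and $\omega^2=o(k)$. Let $\lambda=k/\omega$, and let $W_j=c_{n-j+1,n}+\dots+c_{n,n}$ be the total weight of the $j$ largest observations. We first show that $M_n$ must in effect trim them:
$$
\max_{1\le j\le2\lambda}|W_j|=O(1/n). \tag{2.14}
$$

For $v\in\{n,2n\}$ let $P_v=(1-n^{-r-1})G+n^{-r-1}\delta_v$. Then $d_r(P_v,G)\to0$. By Lemma 2.1 and $x_n=o(\sqrt n)$, there is a constant $C_0$ such that
$$
\mathbf P_{P_v}(|M_n|>C_0)\le4\bar\Phi(x_n).
$$
For $j\le2\lambda$, the event that exactly $j$ observations equal $v$ has probability at least
$$
\tfrac12n^{-(r+1)j}\ge\tfrac12\exp\{-2(r+1)x_n^2/\omega\}.
$$
For large $n$ this exceeds $8\bar\Phi(x_n)$.

Given this event, $M_n$ is distributed as $U+W_jv$, where $U=\sum_{i\le n-j}c_{i,n}Y_{i:n-j}$ is formed from a sample of size $n-j$ from $G$. Thus each of the events $|U+W_jn|\le C_0$ and $|U+2W_jn|\le C_0$ has probability greater than $1/2$. They intersect, so $|W_j|\le2C_0/n$. This proves (2.14).

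Now apply Lemma 2.2 in the one-class form, with
$$
x=u=u_n,\qquad \lambda'=\lambda,\qquad y'=2y=\frac{\omega\sqrt n}{u\lambda}.
$$
Since $u\lambda\le x_n^3=o(\sqrt n)$, we have $y\to\infty$. Again $\rho=\omega/u$. Relation (2.3) holds because $\lambda y'^{\,q}/n=\omega^{2q-1}/R$. Relation (2.4) holds because $u\lambda y'^{\,2}/n=\rho\,\omega^2/k$. The left side of (2.5) is zero.

Once $y$ lies above the bounded support appearing in (2.6), the replaced coordinates are the largest ones. By (2.14), the left side of (2.6) is then $O(y/\sqrt n)=O(\rho/\lambda)=o(\rho)$. ∎

All our positive results come from one comparison with a truncated sum.

**Lemma 2.4.** *Let $F\in\mathcal F_r$, $2\le r<\infty$. Let $3\le z_n=o(n^{1/6})$ and $z_n=O(n^{1/2-1/r})$, and put $h=z_n/(\sigma\sqrt n)$. Let $b=b_n\to\infty$ satisfy*
$$
hb=O(1),\qquad nh\,\mathbf E|X_1|\mathbf 1(|X_1|>b)\to0. \tag{2.15}
$$
*Let $\ell=O(\sqrt n)$ be a nonnegative integer. Let $\mathcal G$ be the $\sigma$-field generated by $X_1,\dots,X_\ell$ and by $X_i\mathbf 1(|X_i|>b)$, $\ell<i\le n$. Suppose that an event $\mathcal E\in\mathcal G$ and a $\mathcal G$-measurable $D\ge0$ satisfy $\mathbf P(\mathcal E^c)=o(\bar\Phi(z_n))$, $\mathbf Ee^{4hD}\to1$, and*
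$$
\Bigl|(n-\ell)M_n-\sum_{\ell<i\le n}X_i\mathbf 1(|X_i|\le b)\Bigr|\le D\quad\text{on }\mathcal E.
$$
*Then (1.2) holds for $F$ with $x_n=z_n$.*

**Proof.** By symmetry it suffices to treat the upper tail. Let $N$ be the number of indices $\ell<i\le n$ with $|X_i|>b$. By (2.15), $hb\,\mathbf EN\to0$. So for each fixed $C$,
$$
1\le\mathbf Ee^{ChbN}\le\exp\{(e^{Chb}-1)\mathbf EN\}\to1. \tag{2.16}
$$
Also $\mathbf EN=o(\sqrt n)$, and hence $\mathbf P(N>\sqrt n)\le\exp(-\sqrt n+2\mathbf EN)=o(\bar\Phi(z_n))$. We may therefore assume that $N\le\sqrt n$ on $\mathcal E$.

Put $D'=D+|\mu|N$ and
$$
S=\frac{\sqrt n}{\sigma(n-\ell)}\sum_{\ell<i\le n}(X_i-\mu)\mathbf 1(|X_i|\le b),\qquad d=\frac n{n-\ell}\cdot\frac{hD'}{z_n}.
$$
Then $|Z_n-S|\le d$ on $\mathcal E$. By (2.16) and the Cauchy–Schwarz inequality, $\mathbf Ee^{2hD'}\to1$. In particular, $hD'\to0$ in probability.

Given $\mathcal G$, on $\mathcal E$, the sum in $S$ consists of $n-O(\sqrt n)$ independent copies of a variable $\xi$, distributed as $X_1-\mu$ given $|X_1|\le b$. We estimate its moments, using $nh^r=O(1)$.

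First, (2.15) gives $\sqrt n\,\mathbf E\xi=o(1/z_n)$. Second, the inequality $s^2\le s+s^r$ for $s\ge0$ gives
$$
nh^2\,\mathbf EX_1^2\mathbf 1(|X_1|>b)\le nh\,\mathbf E|X_1|\mathbf 1(|X_1|>b)+nh^r\,\mathbf E|X_1|^r\mathbf 1(|X_1|>b)\to0.
$$
Hence $\operatorname{Var}\xi=\sigma^2(1+o(z_n^{-2}))$.

Third, $nh^3\mathbf E|\xi|^3\to0$. For $r\ge3$ this follows from $nh^3\to0$. For $r<3$ we also use $hb=O(1)$ and dominated convergence, which give
$$
nh^r\,\mathbf E|X_1|^r(h|X_1|)^{3-r}\mathbf 1(|X_1|\le b)\to0.
$$

Thus (C) applies conditionally, with $3z_n$ in place of $z_n$. Standardizing $S$ changes a threshold $t$ into $t(1+o(z_n^{-2}))+o(1/z_n)$. Consequently
$$
\mathbf P(S>t\mid\mathcal G)=\bar\Phi(t)(1+o(1))
$$
uniformly in $t\le2z_n$ and uniformly on $\mathcal E$.

On $(-\infty,z_n+1]$ the normal hazard rate is at most $z_n+2\le5z_n/3$. Applying the last display with $t=x\mp d$, we obtain, uniformly in $x\le z_n$,
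$$
(1+o(1))\,\mathbf E\bigl[e^{-2hD'};\,\mathcal E,\ d\le1\bigr]\le\frac{\mathbf P(Z_n>x)}{\bar\Phi(x)}\le(1+o(1))\,\mathbf Ee^{2hD'}+o(1).
$$
Both bounds tend to $1$. ∎

## 3. Proofs

**Proof of Theorem 1.1.** It suffices to prove the bounds for $x_n\wedge(3\vee\log^2n)$, so we may assume that $x_n=o(n^{1/6})$. We verify (H) with $q=2$, $p=\infty$ and $u_n=3$.

For $F\in\mathcal F_2$ the sequence $Z_n$ is tight, so (2.2) holds at $z=3$ when $K$ is large.

For $F\in\mathcal F_\infty$ put $Z_n'=\sqrt n(M_n-\mu_n)/\sigma_n$. Both $Z_n$ and $Z_n'$ are tight, and $\sigma_n\le\sigma$. So the nonrandom sequence $\sqrt n(\mu_n-\mu)=\sigma Z_n-\sigma_nZ_n'$ is bounded in absolute value, say by $K\sigma/3$. For $z\ge3$, the inequality $\pm Z_n>z+K/3$ then implies $\pm Z_n'>z$. Hence $F\in\mathcal A_K(x_n)$ for large $K$.

Parts (ii) and (iii) of Lemma 2.3 now give $x_n=O(\log n)$ and, for $L$-statistics, $x_n^2=O(\log n)$. The converse is the case $q=2$, $u_n=3$ of Theorems 1.3 and 1.4, which are proved below. ∎

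**Proof of Theorem 1.2.** For sufficiency, take $b=n^{1/p}$ and $M_n=n^{-1}\sum X_i\mathbf 1(|X_i|\le b)$. With $h=x_n/(\sigma\sqrt n)$ we have
$$
hb=O(1),\qquad n\,\mathbf E|X_1|\mathbf 1(|X_1|>b)=o(nb^{1-p})=o(b). \tag{3.1}
$$
So Lemma 2.4 applies with $\ell=0$ and $D=0$.

For necessity, we first show that $x_n=o(n^{1/6})$. This step uses only the exponential distributions with means $\theta\in[1,2]$, all of which belong to $\mathcal F_\infty$.

Suppose that $x_n\ge2c_0n^{1/6}$ along a subsequence, with $c_0>0$. Fix $\varepsilon>0$ with $1+\varepsilon<e^{2c_0^3/3}$. The sets
$$
\{\theta:\ \mathbf P_\theta(\pm Z_n>z)\le(1+\varepsilon)\bar\Phi(z)\ \text{ for all } n\ge K,\ 0\le z\le x_n\},\qquad K\in\mathbb N,
$$
cover $[1,2]$. They are closed, as in Lemma 2.1, so one of them contains a neighbourhood of some $\theta\in(1,2)$.

Put $z=c_0n^{1/6}$, and define $t$ and $\theta'$ by
$$
t=\theta(1+2z/\sqrt n)=\theta'(1-z/\sqrt n).
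$$
Then $\theta'>\theta$ and $\theta'\to\theta$. For large $n$ in the subsequence,
$$
\mathbf P_\theta(M_n>t)\le(1+\varepsilon)\bar\Phi(2z),\qquad \mathbf P_{\theta'}(M_n\le t)\le(1+\varepsilon)\bar\Phi(z). \tag{3.2}
$$

Let $\bar X$ be the sample mean. The standardized exponential law has third cumulant $2$. By Cramér's theorem (Petrov, 1975, Chapter VIII),
$$
\mathbf P_\theta\bigl(\pm\sqrt n(\bar X-\theta)/\theta>s\bigr)\sim\bar\Phi(s)\exp\{\pm s^3/(3\sqrt n)\}\quad\text{for } 0\le s=O(n^{1/6}).
$$
Consider the likelihood ratio test that rejects $\theta$ in favour of $\theta'$ when $\bar X>t+\theta z^2/n$. The standardized threshold is $2z+z^2/\sqrt n$ under $\theta$, and $-z+(1+o(1))z^2/\sqrt n$ under $\theta'$. So the error probabilities of this test are asymptotic to
$$
\bar\Phi(2z)\,e^{-2c_0^3+8c_0^3/3}\quad\text{and}\quad\bar\Phi(z)\,e^{c_0^3-c_0^3/3}.
$$
Both exponential factors equal $e^{2c_0^3/3}$. By (3.2), the test $\{M_n>t\}$ has smaller errors of both kinds, which is impossible.

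Hence $x_n=o(n^{1/6})$. Now (H) holds with $q=p$ and $u_n=x_n$, and Lemma 2.3(i) gives the second condition in (1.4). ∎

**Proof of Theorem 1.3.** The conditions on $u_n$ and $x_n$ separately are necessary by Theorem 1.2. The preceding proof gives $x_n=o(n^{1/6})$ even when the zone is required only on $\mathcal F_\infty$. So (H) holds in either case, and Lemma 2.3(ii) gives (1.5).

For sufficiency, we truncate at a low level unless a higher level gives a noticeably different answer. This is in the spirit of Lepski (1990). Put
$$
b=n^{1/p},\qquad w=(u_n\sqrt n)^{1/(q-1)},\qquad \tau=\frac{\sqrt n}{u_n\sqrt{\log n}},\qquad \eta=\frac12\Bigl(\frac1q-\frac1p\Bigr).
$$
The assumed bound on $u_n$ gives (2.13). By (1.5), there is a constant $\kappa>0$ such that, for large $n$,
$$
16\kappa\,x_nw\le\eta\sqrt n\log n. \tag{3.3}
$$

Let $\ell=2\lceil\sqrt n\rceil$, and define
$$
\hat s^2=\frac2\ell\sum_{i\le\ell/2}\bigl[(X_{2i}-X_{2i-1})^2\wedge1\bigr],\qquad V=\sum_{\ell<i\le n}X_i\mathbf 1(b<|X_i|\le\kappa\hat sw),
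$$
$$
M_n=\frac1{n-\ell}\Bigl[\sum_{\ell<i\le n}X_i\mathbf 1(|X_i|\le b)+V\,\mathbf 1(|V|>\tau)\Bigr].
$$
The number $s=(\mathbf E\hat s^2)^{1/2}$ does not depend on $n$, and $0<s^2\le2\sigma^2$. Let $\mathcal E=\{s/2\le\hat s\le2\sigma\}$. By Hoeffding's inequality, $\mathbf P(\mathcal E^c)\le2e^{-c\sqrt n}=o(\bar\Phi(x_n))$.

Let $F\in\mathcal F_q$. We apply Lemma 2.4 with $z_n=u_n$ and truncation level $b'=b\vee(\kappa sw/2)$. Condition (2.15) holds because $b'=O(n^{1/q})$, $nh=w^{q-1}/\sigma$, and $\mathbf E|X_1|\mathbf 1(|X_1|>b')=o(w^{1-q})$.

On $\mathcal E$ we have $b'\le b\vee(\kappa\hat sw)\le Cb'$. We may therefore take $D=\tau+Cb'N$, where $N$ counts the indices $i>\ell$ with $|X_i|>b'$. Since $h\tau\to0$, relation (2.16) gives $\mathbf Ee^{4hD}\to1$.

Now let $F\in\mathcal F_p$. We apply Lemma 2.4 with $z_n=x_n$ and level $b$. Condition (2.15) follows from (3.1). Put
$$
B=2\kappa\sigma w,\qquad V^*=\sum_{\ell<i\le n}|X_i|\mathbf 1(b<|X_i|\le B),\qquad g=\frac{\eta\log n}B.
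$$
On $\mathcal E$ we have $|V|\le V^*$, so we may take $D=V^*\mathbf 1(V^*>\tau)$.

By (3.3), $8h\le g$. Also $e^{gt}-1\le gtn^\eta$ for $0\le t\le B$. Therefore
$$
\mathbf Ee^{4hD}-1\le e^{-g\tau/2}\,\mathbf Ee^{gV^*}\le\exp\Bigl\{-\frac{g\tau}2+g\,n^{1+\eta}\,\mathbf E|X_1|\mathbf 1(|X_1|>b)\Bigr\}.
$$
By (3.1), the second term in the exponent is $o(gn^{\eta+1/p})$. This is $o(g\tau)$, since $\tau\ge cn^{1/q}/\sqrt{\log n}$. Finally, (2.13) gives $g\tau\ge c\sqrt{\log n}\to\infty$. Hence $\mathbf Ee^{4hD}\to1$. ∎

**Proof of Theorem 1.4.** For necessity, Theorem 1.2 gives $x_n=o(n^{1/6})$, so (H) holds. Parts (i) and (iii) of Lemma 2.3 give the first condition in (1.6). The same parts, with $(q,u_n)$ replaced by $(p,x_n)$, give the second.

For sufficiency, we prove the following claim. Let $F\in\mathcal F_r$, $2<r<\infty$, and put $\eta=\eta_r=(r-2)/(4r)$. Then $T_n$ with $k_n=m_n=k\ge1$ satisfies (1.2) up to $z_n\ge3$, provided that, for large $n$,
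$$
z_n^2\le\eta k\log n,\qquad z_n^rk^{r-1}=O(n^{r/2-1}). \tag{3.4}
$$

These conditions imply $z_n=O(n^{1/2-1/r})$. They also imply $z_n^{3r-2}=O(n^{r/2-1}\log^{r-1}n)$, and so $z_n=o(n^{1/6})$. Put
$$
h=z_n/(\sigma\sqrt n),\qquad \beta=(n/k)^{1/r},\qquad B=n^\eta\beta.
$$
By (3.4), $\beta\to\infty$, $h\beta=O(1/k)$ and $(h\beta)^2=O(kn^{-4\eta}\log n)$. Multiplying the last two bounds gives $(hB)^3=O(n^{-\eta}\log n)\to0$.

Let $b=\varepsilon_n\beta$, where $\varepsilon_n\to0$ so slowly that $b\to\infty$ and $\varepsilon_n^{-r}\,\mathbf E|X_1|^r\mathbf 1(|X_1|>b)\to0$. Then
$$
hkb\to0,\qquad n\,\mathbf E|X_1|\mathbf 1(|X_1|>b)=o(kb).
$$
Hence (2.15) holds, and the number $N$ of observations with $|X_i|>b$ has $\mathbf EN=o(k)$.

Let $\mathcal E$ be the event that at most $k$ observations have $|X_i|>B$. For large $n$,
$$
\mathbf P(\mathcal E^c)\le\Bigl(\frac{en}k\,\mathbf P(|X_1|>B)\Bigr)^k\le(Cn^{-r\eta})^k\le n^{-2\eta k}\le n^{-\eta}e^{-z_n^2}=o(\bar\Phi(z_n)).
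$$

Compare $nT_n$ with $\sum X_i\mathbf 1(|X_i|\le b)$. The trimmed observations lying in $[-b,b]$ contribute at most $2kb$ to the absolute difference. If $N\le k$, no retained observation lies outside $[-b,b]$. On $\mathcal E$, none lies outside $[-B,B]$. So in Lemma 2.4 we may take $\ell=0$ and
$$
D=2kb+BN\,\mathbf 1(N>k).
$$
Since $\mathbf P(N=j)\le(e\,\mathbf EN/j)^j$, and $4hB\le1$ for large $n$,
$$
\mathbf Ee^{4hD}\le e^{8hkb}\Bigl(1+\sum_{j>k}(e^2\,\mathbf EN/k)^j\Bigr)\to1.
$$
This proves the claim.

Now assume (1.6). If $q>2$, take $k=\lceil k_n^*/\eta_q\rceil$. Since $\eta_q\le\eta_p$, conditions (3.4) hold both for $(r,z_n)=(q,u_n)$ and for $(r,z_n)=(p,x_n)$.

If $q=2$, take $k=\lceil k_n^*/\eta_p\rceil$. The claim gives the zone $x_n$ on $\mathcal F_p$. By (1.6), both $u_n$ and $k$ are bounded. For $F\in\mathcal F_2$,
$$
\sqrt n\,|T_n-\bar X|\le2k\max_{i\le n}|X_i|/\sqrt n\to0
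$$
in probability, so the central limit theorem gives the zone $u_n$.

The last assertion of the theorem is the case $q=p$, $u_n=x_n$. ∎

**Proof of Corollary 1.1.** Condition (1.5) with $u_n=3$ gives $x_n=O(n^{(q-2)/(2q-2)}\log n)$ for every $q>2$. Hence $x_n=n^{o(1)}$. Conversely, if $x_n=n^{o(1)}$, then $z_n=x_n$ and $k=\lceil x_n^2\rceil$ satisfy (3.4) for every $r>2$. ∎
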